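\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Nd}{\mathsf{N}}

\begin{document}
\title{Exactly Truthful Incentive Mechanism for Federated Learning with Crowdsourced Data Labeling and Adaptive Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) trains a model on data that stay with the clients, who often have to label these data themselves. The server observes neither their labeling effort nor their computation effort, and cannot verify their local models. Zhao, Gong and Mao gave a mechanism that elicits all three, provided that each client maximizes a surrogate payoff built from a convergence bound and only chooses three numbers before training. In this paper, we remove both restrictions. We devise the Accumulated Error Audit (AEA) mechanism, under which truthful behavior is an exact Nash equilibrium for the clients' actual worst-case expected payoffs, against all randomized and history-dependent ways of labeling, sampling and reporting. The mechanism allows heterogeneous data and multiple local iterations. It uses two testing samples, or one with a known variance bound. Over $T$ rounds, the mini-batch size that it requires decreases as $1/T$ rather than $1/\sqrt{T}$, and we prove that no mechanism can improve this order. With two testing samples, the expected payment is at most the labeling cost plus about twice the computation cost, and the factor two is optimal among mechanisms with the same guarantees.
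\end{abstract}

\section{Introduction}

Federated learning (FL)~\cite{mcmahan} lets many clients train a common model while their data stay on their own devices. In supervised tasks, this hands two jobs to each client. She has to label her data, since nobody else may see them, and she has to compute stochastic gradients on them in every round.

Both jobs are costly and hidden from the server. A client can guess the labels, use a smaller mini-batch than she was assigned, or upload something other than what she computed. Zhao, Gong and Mao~\cite{zgm} formulated the joint elicitation of labeling effort, computation effort and local models. Their LCEME mechanism pays according to the testing loss of the final model. Their main theorem states that it is truthful if the assigned mini-batch sizes exceed a threshold of order $1/\sqrt T$, where $T$ is the number of rounds.

However, that theorem has two restrictions. First, it concerns a surrogate payoff, in which the loss is replaced by a convergence bound meant to represent the client's worst case. We show in Section~\ref{sc:loss} that LCEME is not truthful for the actual worst case. Second, a client may only choose a labeling bit, a mini-batch size and a gradient multiplier, all constant over time. She may not reuse old gradients, stop sampling when she has seen enough, or fabricate a report.

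Removing these restrictions raises three difficulties. First, a mini-batch gradient is not the best estimate available to a client. She can improve it by using earlier rounds or by shrinking it, so rewarding the accuracy of each report encourages misreporting. Second, her reports steer the model, and with it the points at which she is later evaluated. Third, a testing sample represents the global loss, so a client with heterogeneous data must be checked with the help of other clients, who need incentives in turn.

We summarize our contributions below.
\begin{itemize}
\item We bound the training loss of federated SGD, for arbitrary reports, in terms of the clients' \emph{accumulated} gradient errors (Theorem~\ref{thm:loss}).
\item We devise the Accumulated Error Audit (AEA) mechanism, which prices these errors. Our main result is that it is exactly truthful for the actual worst-case payoffs against all adaptive strategies, with a threshold of order $1/T$ (Theorem~\ref{thm:NE}). It is also individually rational (Theorem~\ref{thm:IR}), and the guarantee extends to other beliefs of the clients (Theorem~\ref{thm:other}).
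\item We prove converse results for the threshold, the payment and the number of testing samples (Theorem~\ref{thm:opt}).
\end{itemize}

The server needs somewhat more information than in~\cite{zgm}. It receives the gradient of each local iteration, and asks each client for two extra mini-batch gradients on average. It also needs either a second testing sample or a variance bound for the first.

Section~\ref{sc:relate} discusses related work, and Section~\ref{sc:model} gives the model. Section~\ref{sc:loss} analyzes the training loss. Section~\ref{sc:design} presents the mechanism and its optimality, and Section~\ref{sc:concl} concludes.

\section{Related Work}\label{sc:relate}

\noindent\textbf{Incentive Mechanisms for Federated Learning.}
Several works after~\cite{zgm} use payments to deter gradient manipulation. Dorner et al.~\cite{dorner} treat competitors who add noise in homogeneous SGD. Chakarov et al.~\cite{chakarov} obtain approximate incentive compatibility for heterogeneous clients who amplify gradients and add noise. For such actions, Chen and Wang~\cite{chenwang} give a serverless mechanism whose cumulative gain from manipulation stays bounded. Clients in these works value the trained model and have no hidden effort. Peer prediction has been used to elicit hypotheses~\cite{liuwei}, and categorical reports with binary effort~\cite{witt}. In contrast, our clients care about rewards and costs as in~\cite{zgm}, and we elicit both kinds of effort without restricting the form of a misreport.

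\noindent\textbf{Effort and Data Elicitation.}
Checking a report against those of peers is the idea of peer prediction~\cite{miller}, and Cai et al.~\cite{cai} elicit effort with quadratic payments. Closest to our work are Chen, Zhu and Kandasamy~\cite{czk} and Chen, Clinton and Kandasamy~\cite{cck}. They obtain exact equilibria for worst-case payoffs with costly samples and arbitrary fabrication. Their task is one-shot estimation of an unbounded normal mean, with the sample size chosen in advance. We follow their approach through minimax estimation, and the weight of our quadratic penalty has the same form as in~\cite{cck}. What is new here is the treatment of a training trajectory that the client influences, of heterogeneous data, of a known gradient bound and of labeling effort, together with the converse results.

We also borrow several classical tools. These are worst-case payoffs over a set of priors~\cite{gilboa}, Gaussian priors in sequential and constrained minimax estimation~\cite{wolfowitz,pinsker}, scores with two independent observations~\cite{multi}, and virtual iterates~\cite{stich}. The converses use undetectable deviations~\cite{hermalin} and inverse-probability weighting~\cite{ht}.

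\section{System Model and Problem Formulation}\label{sc:model}

\subsection{FL with Crowdsourced Data Labeling}

There are $N$ clients with weights $p_i>0$ that sum to one. The server aims to solve
\[
\min_{w\in\mathbb R^d}F(w)\triangleq\sum_{i=1}^Np_iF_i(w),\qquad F_i(w)\triangleq E f(w;\xi^i),
\]
where $\xi^i$ is a correctly labeled sample from client $i$'s data distribution. A finite dataset corresponds to the uniform distribution on its samples. We identify a sample with its differentiable loss function, which is otherwise unrestricted, and assume $E\nabla f(w;\xi^i)=\nabla F_i(w)$.

\noindent\textbf{Data Labeling.}
Each sample has a correctly labeled version $\xi$ and a version $\tilde\xi$ labeled without effort. A client gains access to the correct versions by paying the labeling cost $c_l>0$ once. We write $e_i=1$ if she has done so, and $e_i=0$ otherwise.

\noindent\textbf{Local Model Computation.}
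A client learns about her data through gradient evaluations, each of which costs $c_p^i>0$. An evaluation returns the gradient, at a point of her choice, of an accessible version of either a fresh independent sample or a sample she has used before.

Training consists of $T$ rounds of $H$ local iterations with step size $\eta$. We number the iterations $k=1,\dots,TH$, and call client $i$'s local model $v_k^i$ at the start of iteration $k$ her $k$th \emph{query}. She answers it with a \emph{report} $\hat g_k^i$, which moves her local model to $v_k^i-\eta\hat g_k^i$. At the end of round $t$ she uploads her $H$ reports. The server averages the resulting local models with weights $p_i$ to obtain $w_t$, from which the next round starts. In particular, $v_1^i=w_0$.

The number $T$ may be a constant, as in~\cite{zgm}. More generally, the server may draw it secretly from a public distribution with finite support, and reveal it after the last upload. Let $T_0\ge1$ be its smallest possible value.

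\noindent\textbf{Effort Assignment.}
The server assigns a mini-batch size $D_i'$ to client $i$. Her \emph{truthful strategy} $\tau_i^*$ is to label her data and to answer each query with the average gradient of $D_i'$ fresh samples at that point.

\noindent\textbf{Local Model Reporting.}
A general strategy $\tau_i$ decides whether and when to label, which finitely many evaluations to make before each report, and what to report. Each decision may be any randomized measurable function of all that the client has seen. The strategies of~\cite{zgm} are the special case in which $e_i$ and the mini-batch size are fixed, and the computed gradients are multiplied by a constant $\gamma_i$.

\subsection{Truthful Incentive Mechanism for FL}

As in~\cite{zgm}, a testing sample $\xi^0$ represents the global loss, so $E\nabla f(w;\xi^0)=\nabla F(w)$. Testing samples are drawn independently of the clients' samples and are not shown to the clients. The server pays a reward $r_i$ according to a rule announced in advance. If client $i$ makes $\nu_i$ evaluations, her payoff is
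\[
u_i\triangleq r_i-c_le_i-c_p^i\nu_i .
\]
The cost coefficients are known to the server.

An \emph{instance} specifies the clients' distributions of $(\xi,\tilde\xi)$ and the testing distribution. Truthfulness cannot hold on every instance separately, because a client who knew the instance could simulate truthful reports at no cost. We therefore make precise the worst-case view that motivates the surrogate in~\cite{zgm}. A \emph{prior} $\pi$ is a distribution over instances, possibly concentrated on one. Section~\ref{sc:loss} defines a class $\cP$ of admissible priors. Client $i$'s beliefs form a set $\cP_i\subseteq\cP$, which the server need not know.

\begin{df}\label{df:NE}
A mechanism is \emph{truthful} if truthful behavior is a Nash equilibrium: for each $i$, when all other clients are truthful,
\[
\inf_{\pi\in\cP_i}E_\pi[u_i(\tau_i^*)]\ge\inf_{\pi\in\cP_i}E_\pi[u_i(\tau_i)]\qquad\text{for all }\tau_i .
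\]
It is \emph{$\varepsilon$-truthful} if this holds up to an additive $\varepsilon$.
\end{df}

When $\cP_i$ has one element, this is the usual Bayesian requirement.

\begin{df}
A mechanism is \emph{individually rational} (IR) if $E_\pi[u_i]\ge0$ for all $i$ and all $\pi\in\cP$ when all clients are truthful.
\end{df}

\section{Training Loss Analysis}\label{sc:loss}

In this section, we state our assumptions, show that LCEME fails for the actual payoffs, and identify a quantity that controls the training loss. For an instance, put $F_0=F$ and
\[
V_i=\sup_wE\|\nabla f(w;\xi^i)-\nabla F_i(w)\|^2,\qquad
B_i=\sup_wE\|\nabla f(w;\xi^i)-\nabla f(w;\tilde\xi^i)\|^2 .
\]
A prior $\pi$ is \emph{admissible} if the following hold for all clients $i$, with known positive constants.

\begin{as}$F_i$ is almost surely $L$-smooth.\end{as}
\begin{as}$F_i$ is almost surely $\mu$-strongly convex.\end{as}
\begin{as}$E_\pi V_i\le\sigma_i^2$.\end{as}
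\begin{as}$E_\pi B_i\le\beta$.\end{as}
\begin{as}$E_\pi\|\nabla F_i(w_0)\|^2\le G^2$.\end{as}

These parallel the five assumptions of~\cite{zgm}. Here the expectations also cover the client's uncertainty about the instance; Theorem~\ref{thm:other} treats bounds that hold instance by instance. The mechanism and its incentive guarantees do not need Assumptions 1 and 2.

The server uses testing samples $\xi_1^0,\xi_2^0$, and we treat two cases together. In the \emph{two-sample case} they are independent, $V_0$ is finite but otherwise unrestricted, and we set $\sigma_0=0$ in all formulas. In the \emph{one-sample case} $\xi_1^0=\xi_2^0$, and Assumption 3 also holds for $i=0$.

Next we give an example. Let $\Nd(v)$ be the centered Gaussian law on $\mathbb R^d$ with covariance $(v/d)I$. A \emph{Gaussian prior for client $i$} is an admissible prior under which her $j$th sample has losses
\begin{equation}\label{eq:gauss}
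f(w;\xi_j)=f_0(w)+\langle\theta+z_j,w\rangle,\qquad f(w;\tilde\xi_j)=f(w;\xi_j)+\langle b,w\rangle ,
\end{equation}
where $\theta\sim\Nd(G^2)$, $b\sim\Nd(\beta)$ and $z_j\sim\Nd(\sigma_i^2)$ are independent, and $\nabla f_0(w_0)=0$. The vectors $\theta,b$ belong to the instance. The function $f_0$ and the other clients' data are otherwise arbitrary, but independent of these variables. In the one-sample case, the testing loss is $F(w)+\langle z_0,w\rangle$ with independent $z_0\sim\Nd(\sigma_0^2)$.

In the \emph{basic} Gaussian prior, $f_0(w)=\frac\mu2\|w-w_0\|^2$, all samples of the other clients have loss $f_0$, and the testing loss is $F(w)+\langle z_0,w\rangle$ in both cases. This is a least-squares problem in which careless labels have an unknown offset.\footnote{In~\cite{zgm}, Assumption 5 is imposed at every $w_t$. The basic prior also satisfies this along the truthful run if $\eta\le1/L$ and $\mu\eta\sigma_i^2/D_i'\le(1-p_i)G^2$. Indeed, $\nabla f_0(w_t)=-p_i\sum_ka_k(\theta+\bar z_k)$, where $\bar z_k$ is the $k$th mini-batch noise, $0\le a_k\le\mu\eta$ and $a=\sum_ka_k\le1$. The mean squared gradient is therefore at most $[(1-p_ia)^2+p_ia]G^2\le G^2$ for client $i$, and at most $p_i^2(2-p_i)G^2\le G^2$ for the others.}

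Under LCEME, a client's expected reward is a constant minus a positive multiple of the loss gap, once $F(w^*)=\min F$ is dropped as in~\cite{zgm}. Take $N=T=H=L=\mu=1$, $\eta=1/2$ and $\sigma_1^2/D_1'=G^2/4$, with $c_l$ small enough for the LCEME threshold to hold. If the client makes the assigned efforts and multiplies her gradient by $\gamma$, then
\[
\sup_{\pi\in\cP}E_\pi[F(w_1)-F(w^*)]=\frac{G^2}2\Big[\Big(1-\frac\gamma2\Big)^2+\frac{\gamma^2}{16}\Big],
\]
and the basic Gaussian prior attains the supremum. The value is $5G^2/32$ at $\gamma=1$ and $4G^2/32$ at $\gamma=2$. So LCEME is truthful neither in the worst case nor under this prior.

We do not use the loss bound of~\cite[Theorem 1]{zgm}, which can fail under misreporting. For $N=1$ and $\gamma=0$ the model never moves, while that bound tends to zero as $\eta\to0$ and $\eta T\to\infty$. We work instead with the \emph{accumulated error}
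\[
S_k^i\triangleq\sum_{j=1}^k\big(\hat g_j^i-\nabla F_i(v_j^i)\big).
\]

\begin{thm}\label{thm:loss}
Suppose Assumptions 1 and 2 hold, $H=1$ and $\eta\le1/L$. Let $T$ be drawn from $\{1,\dots,\bar T\}$ with $P(T=t)\propto(1-\mu\eta/2)^{-t}$. Then, for arbitrary strategies of all clients,
\[
E[F(w_T)-F(w^*)]\le2\Big(1-\frac{\mu\eta}2\Big)^{\bar T}E[F(w_0)-F(w^*)]+\frac{3L^2\eta^2}\mu E\Big\|\sum_ip_iS_T^i\Big\|^2 .
\]
\end{thm}

See Appendix A for the proof.

\begin{rmk}
One quantity captures wrong labels, small mini-batches and false reports. For a truthful client, $S_k^i$ is a martingale whose mean square grows at most linearly in $k$, whatever path the model takes. A persistent bias makes it grow quadratically.
\end{rmk}

\section{Truthful Incentive Mechanism for Effort and Local Model Elicitation from Adaptive Clients}\label{sc:design}

In this section, we define the AEA mechanism and prove that it is truthful and IR. We then compare its effort assignment and payment with those of other mechanisms.

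\subsection{AEA Mechanism Design}

Define
\[
\rho_i=\frac{\sigma_i^2}{D_i'G^2},\qquad
\Phi_i=\frac{c_p^i{D_i'}^2}{\sigma_i^2},\qquad
\Omega_i(M)=c_p^iD_i'(M+\rho_i)+\frac{\Phi_i(M+\rho_i)^2\sigma_0^2}{p_i^2}.
\]

\begin{df}
In the \emph{AEA mechanism}, the server tosses a fair coin after training. On heads it runs an audit and then tosses again, and on tails it stops. The number $J$ of audits thus has $P(J=j)=2^{-j-1}$ and $E[J]=1$.

Suppose each client has answered $M$ queries before an audit. The server selects a client $I$ uniformly at random. It draws $k_1,k_2\in\{1,\dots,M\}$ independently, giving probability $(1+\rho_I)/(M+\rho_I)$ to index $1$ and $1/(M+\rho_I)$ to each other index. It then sends $v_{k_1}^I$ and $v_{k_2}^I$ to every client as her queries $M+1$ and $M+2$.

From the last audit only, the server computes, for $a=1,2$,
\[
\hat R_a=\sum_{k=1}^M\hat g_k^I-\frac{M+\rho_I}{p_I}\Big(\nabla f(v_{k_a}^I;\xi_a^0)-\sum_{j\ne I}p_j\hat g_{M+a}^j\Big).
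\]
The reward of client $i$ is
\begin{equation}\label{eq:reward}
r_i=c_l+c_p^iD_i'(TH+2J)+2N\,\mathbf 1\{J\ge1,\ I=i\}\big[\Omega_i(M)-\Phi_i\langle\hat R_1,\hat R_2\rangle\big].
\end{equation}
\end{df}

Under an arbitrary strategy, the reward need not be integrable. We always average over the last audit first. By the proof of Lemma~\ref{lm:payoff}, the result has an integrable upper bound. The expected payoff is therefore well defined in $[-\infty,\infty)$, and it equals the ordinary expectation whenever that exists.

\begin{thm}\label{thm:NE}
Suppose that, for every client $i$,
\begin{equation}\label{eq:threshold}
D_i'\ge\frac{\sigma_i}{T_0H}\sqrt{\frac{c_l}{c_p^i}\Big(\frac1\beta+\frac1{G^2}\Big)} .
\end{equation}
If the other clients are truthful, then for every strategy $\tau_i$, every Gaussian prior $\pi^*$ for client $i$, and every $\pi\in\cP$,
\begin{equation}\label{eq:saddle}
E_{\pi^*}[u_i(\tau_i)]\le0\le E_\pi[u_i(\tau_i^*)] .
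\end{equation}
Hence the AEA mechanism is truthful whenever each $\cP_i$ contains a Gaussian prior for client $i$. In particular, it is truthful for $\cP_i=\cP$.
\end{thm}

We prove the theorem through three lemmas, on the expected payoff, the reports and the efforts. Fix client $i$, let the others be truthful, and write $c,D,\sigma,\rho,\Phi$ for $c_p^i,D_i',\sigma_i,\rho_i,\Phi_i$. Imagine that the audits continue forever, so that $J$ is independent of the run. Put
\[
K=TH+2J,\qquad n=KD,\qquad n_0=\rho D=\sigma^2/G^2,\qquad R_k=S_k^i-\rho\nabla F_i(w_0).
\]
Let $e$ and $\nu$ be the client's labeling effort and number of evaluations up to her $K$th report, and define
\[
\ell=c_le+c\nu+\Phi\|R_K\|^2,\qquad \ell^*=c_l+c(2n+n_0).
\]

\begin{lm}\label{lm:payoff}
For every strategy and every admissible prior, $E[u_i]\ge E[\ell^*-\ell]$. Equality holds in the two-sample case, and also when the testing loss is $F(w)+\langle z_0,w\rangle$ with $z_0\sim\Nd(\sigma_0^2)$. For the truthful strategy, $E[\ell]\le E[\ell^*]$.
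\end{lm}

\begin{IEEEproof}
Consider an audit that selects client $i$ after $M$ queries. Condition on the instance and on everything before this audit. The other clients' answers are unbiased, $\nabla F-\sum_{j\ne i}p_j\nabla F_j=p_i\nabla F_i$, and $v_1^i=w_0$. Hence $E\hat R_a=R_M$.

In the two-sample case, $\hat R_1$ and $\hat R_2$ are independent, so $E\langle\hat R_1,\hat R_2\rangle=\|R_M\|^2$; we then put $\zeta=0$. In the one-sample case, they are independent given $\xi^0$, with common mean $R_M-(M+\rho)\zeta/p_i$. Here $\zeta$ is a convex combination of the centered vectors $\nabla f(v_k^i;\xi^0)-\nabla F(v_k^i)$, so $E\|\zeta\|^2\le V_0$. For the additive testing loss, $\zeta=z_0$. In both cases, the bracket in \eqref{eq:reward} has conditional mean
\[
cD(M+\rho)-\Phi\|R_M\|^2+\frac{\Phi(M+\rho)^2}{p_i^2}\big(\sigma_0^2-E\|\zeta\|^2\big).
\]
Since $M$ is independent of the instance, the last term has nonnegative expectation. It vanishes in the stated equality cases.

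Audit $j+1$ has $M=TH+2j$. It is the last audit and selects client $i$ with probability $2^{-j-2}/N=P(J=j)/(2N)$. Summing over $j\ge0$, the first two terms above contribute $E[c(n+n_0)-\Phi\|R_K\|^2]$ to the reward. Adding $c_l+cn$ and subtracting $c_le+c\nu$ proves the first two claims.

For a truthful client, condition on the instance, $T$ and $J$. The terms of $S_K^i$ are martingale differences with mean square at most $V_i/D$, and $\nabla F_i(w_0)$ is constant. Averaging over the instance gives
\[
E[\Phi\|R_K\|^2\mid T,J]\le\Phi\big(K\sigma^2/D+\rho^2G^2\big)=c(n+n_0).
\]
Since $e=1$ and $\nu=n$, the last claim follows.
\end{IEEEproof}

Now consider a Gaussian prior, and condition on $T$ and $J$. Since $\nabla F_i=\nabla f_0+\theta$, we have
\begin{equation}\label{eq:est}
\Phi\|R_K\|^2=\frac{cA^2}{\sigma^2}\|\hat\theta-\theta\|^2,\qquad
A=n+n_0,\qquad
\hat\theta=\frac{\sum_{k\le K}(\hat g_k^i-\nabla f_0(v_k^i))-\rho\nabla f_0(w_0)}{K+\rho}.
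\end{equation}
So however the client steers the model, she is paid for one estimate of $\theta$. Let $m\le\nu$ be the number of distinct samples she has evaluated by her $K$th report. For $m_0>0$ and $\kappa>-1/m_0$, define
\[
Q(m,\kappa,m_0)=\min_{\lambda\in\mathbb R}\Big\{\lambda^2\Big(\frac1m+\kappa\Big)+\frac{(1-\lambda)^2}{m_0}\Big\},\qquad Q(0,\kappa,m_0)=\frac1{m_0}.
\]

\begin{lm}\label{lm:report}
Under a Gaussian prior, every strategy satisfies
\[
E\big[\|\hat\theta-\theta\|^2\mid m,e\big]\ge\sigma^2Q(m,\kappa_e,n_0),\qquad\kappa_e=(1-e)\beta/\sigma^2 .
\]
\end{lm}

\begin{IEEEproof}
Let $\omega$ collect $f_0$, the other clients' data and samples, and the random seeds of the server and of client $i$. It excludes the testing samples, which do not affect the run, and it is independent of $(\theta,b,z_1,z_2,\dots)$. Number her samples in order of first use, and put $Y_j=\theta+b+z_j$. An evaluation of sample $j$ returns $\nabla f_0(w)+Y_j$ for the no-effort version, and $\nabla f_0(w)+Y_j-b$ for the correct one.

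Fix values $m',e'$, and let $\mathcal G$ be generated by $(\omega,e'b,Y_1,\dots,Y_{m'})$. From these variables we can replay the run until the client makes her $K$th report, asks for sample $m'+1$, or labels while $e'=0$. Hence the event $\{m=m',e=e'\}$, and the value of $\hat\theta$ on it, are $\mathcal G$-measurable.

For $m'\ge1$, a sufficient statistic for $\theta$ is $\frac1{m'}\sum_{j\le m'}Y_j-e'b$. It equals $\theta$ plus independent noise with law $\Nd(\sigma^2(1/m'+\kappa_{e'}))$. By joint Gaussianity, $E[\theta\mid\mathcal G]$ is the best multiple of this statistic, and its error is independent of $\mathcal G$. Since $\theta\sim\Nd(\sigma^2/n_0)$, this error has mean square $\sigma^2Q(m',\kappa_{e'},n_0)$, which also holds for $m'=0$. So, on the event above,
\[
E\big[\|\hat\theta-\theta\|^2\mid\mathcal G\big]=\sigma^2Q(m',\kappa_{e'},n_0)+\|\hat\theta-E[\theta\mid\mathcal G]\|^2 ,
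\]
and the lemma follows.
\end{IEEEproof}

\begin{lm}\label{lm:effort}
For all $m\ge0$, $A>0$, $m_0>0$ and $\kappa>-1/m_0$,
\[
m+A^2Q(m,\kappa,m_0)\ge2A-m_0+\frac{\kappa(A-m_0)^2}{1+\kappa m_0}.
\]
\end{lm}

\begin{IEEEproof}
Put $y=\lambda A$ for the minimizing $\lambda$, with $y=0$ if $m=0$. Since $m+y^2/m\ge2y$ for $m>0$, the left side is at least
\[
2y+\kappa y^2+\frac{(A-y)^2}{m_0}=2A-m_0+\kappa y^2+\frac{(A-m_0-y)^2}{m_0}.
\]
Minimizing this convex quadratic over $y$ gives the claim.
\end{IEEEproof}

The right inequality in \eqref{eq:saddle} follows from Lemma~\ref{lm:payoff}. For the left one, combine the equality case of Lemma~\ref{lm:payoff} with \eqref{eq:est}, Lemma~\ref{lm:report}, and Lemma~\ref{lm:effort} for $m_0=n_0$. As $A-n_0=n$, we obtain
\begin{equation}\label{eq:final}
E_{\pi^*}[u_i(\tau_i)]\le E\Big[(1-e)\Big(c_l-\frac{cn^2}{\sigma^2(1/\beta+1/G^2)}\Big)\Big].
\end{equation}
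This is at most zero by \eqref{eq:threshold}, because $n\ge T_0HD$. Theorem~\ref{thm:NE} is proved. \hfill$\square$

\begin{rmk}
Each part of the design answers one difficulty. Errors are summed before they are squared, so under a Gaussian prior the truthful sum already uses all past samples efficiently. The term with $\rho$ cancels the gain from shrinking a report. The product $\langle\hat R_1,\hat R_2\rangle$ removes the noise of the audit, which a client could otherwise influence by steering. Finally, the coin ensures that any answer given in an audit may itself be audited.
\end{rmk}

\begin{rmk}\label{rm:unique}
The proof also identifies the best responses under a Gaussian prior. Suppose \eqref{eq:threshold} is strict, and note that $m+A^2Q(m,0,n_0)=2n+n_0+(m-n)^2/(m+n_0)$. A zero payoff then forces, almost surely for every possible $(T,J)$,
\[
e=1,\qquad \nu=m=KD,\qquad \sum_{k\le K}\big(\hat g_k^i-\nabla f_0(v_k^i)\big)=\frac1D\sum_{j\le KD}(\theta+z_j).
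\]
Thus every untruthful strategy considered in~\cite{zgm} is strictly worse. With a constant $T$, a client can still move errors between reports at no loss. If $H=1$ and $T$ has support $\{1,\dots,\bar T\}$, subtracting consecutive identities shows that \emph{every} training report must be the true gradient of a fresh mini-batch. Moreover, if labeling is possible only before training, as in~\cite{zgm}, then $e$ is independent of $n$ in \eqref{eq:final}. In that case $T_0$ may be replaced by $E[T]$ in \eqref{eq:threshold}.
\end{rmk}

Let $\bar n_i=(H\,E[T]+2)D_i'$ be the expected number of evaluations of a truthful client.

\begin{thm}\label{thm:IR}
The AEA mechanism is IR. In the two-sample case, the following also hold under every admissible prior.
\begin{enumerate}
\item[(a)] If all clients are truthful, then $E[r_i]\le c_l+c_p^i(2\bar n_i+\sigma_i^2/G^2)$.
\item[(b)] In the setting of Theorem~\ref{thm:loss}, let $\eta=2\ln\bar T/(\mu\bar T)\le1/L$. If one client uses any strategy with nonnegative expected payoff and the others are truthful, then $E[F(w_T)-F(w^*)]=O(\ln^2\bar T/\bar T)$, uniformly over priors and strategies.
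\end{enumerate}
\end{thm}

See Appendix B for the proof. Part (b) protects the server against a client who best responds to an arbitrary admissible prior. The next theorem treats belief sets that contain no Gaussian prior.

\begin{thm}\label{thm:other}
The AEA mechanism has the following properties.
\begin{enumerate}
\item[(a)] Drop Assumptions 4 and 5, and set $\rho_i=0$. For all $D_i'\ge1$, it is truthful for clients who take the worst case over the individual instances satisfying Assumptions 1--3.
\item[(b)] Assume \eqref{eq:threshold} and let $\varepsilon>0$. For all sufficiently large $d$ and $\tilde D$, it is $\varepsilon$-truthful for clients who take the worst case over the individual admissible instances in which their own dataset has $\tilde D$ samples.
\item[(c)] Let client $i$ hold one admissible prior, defined like a Gaussian prior except that $\nabla f_0(w_0)$ is arbitrary, $\theta\sim\Nd(g^2)$ and $b\sim\Nd(\beta')$, for some $g,\beta'>0$. For all sufficiently large $T_0$, no deviation gains more than $c_p^i\sigma_i^2/g^2$ in total.
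\end{enumerate}
\end{thm}

See Appendix C for the proof.

\subsection{Optimality of the Effort Assignment and Payment}

We now consider mechanisms with arbitrary interaction and rewards. We require only that a truthful client labels her data and evaluates each requested fresh sample once, and that truthful expected payoffs are finite on $\cP$.

\begin{thm}\label{thm:opt}
Consider an IR mechanism that, on every instance, requests $\bar n>1$ samples from truthful client $i$ in expectation.
\begin{enumerate}
\item[(a)] If it is truthful for $\cP_i=\cP$, then $c_l\le c_p^i\big(1+8\beta\bar n^2/\sigma_i^2\big)$.
\item[(b)] If no strategy of client $i$ has positive expected payoff under the basic Gaussian prior, then under some admissible prior her expected truthful reward is at least $c_l+c_p^i\bar n+c_p^i(\sqrt{\bar n}-1)^2$.
\item[(c)] The hypothesis of (b) cannot hold if the server's only evidence besides the clients' messages is one testing sample with no variance bound.
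\end{enumerate}
Parts (a) and (b) hold even if the server knows $F_1,\dots,F_N$.
\end{thm}

See Appendix D for the proof.

\begin{rmk}
Let $T$ be constant, $\beta\le G^2$ and $c_l\ge2c_p^i$, and put $n^*=\sigma_i\sqrt{c_l/(c_p^i\beta)}$. By Theorem~\ref{thm:opt}(a), every mechanism needs $\bar n\ge n^*/4$. By Theorem~\ref{thm:NE}, $THD_i'\ge\sqrt2\,n^*$ suffices, and $\bar n_i\le3THD_i'$. This determines, up to an absolute constant, how much computation must be assigned in order to elicit labeling. Part (b) shows that the factor two in Theorem~\ref{thm:IR}(a) is optimal among mechanisms satisfying \eqref{eq:saddle}. Part (c) shows that such mechanisms need more than the unrestricted single testing sample of~\cite{zgm}.
\end{rmk}

\section{Conclusion and Future Work}\label{sc:concl}

We have shown that labeling effort, computation effort and local models can be elicited jointly and exactly, for the actual worst-case payoffs and against all adaptive strategies. The required computation effort is optimal up to a constant factor, and the payment is asymptotically optimal among mechanisms with the same guarantees.

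Several limitations remain. As in~\cite{zgm}, costs are known, rewards can be negative, and only unilateral deviations are considered. Our rewards can also have a large variance. The results do not cover datasets known to be small compared with the assigned computation; when $L=\mu$, for example, one full pass reveals all later full gradients. Private costs, limited liability and collusion are natural next steps.

\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{thm:loss}}

Imagine that training runs for $\bar T$ rounds. Since $T$ is secret, it is independent of this run. Put $\Delta=F-F(w^*)$, $S_t=\sum_ip_iS_t^i$ and $x_t=w_t+\eta S_t$. Then $x_0=w_0$ and $x_{t+1}=x_t-\eta\nabla F(w_t)$. Smoothness, $\eta\le1/L$ and $\|\nabla F\|^2\ge2\mu\Delta$ give
\begin{align*}
\Delta(x_{t+1})&\le\Delta(x_t)-\frac\eta2\|\nabla F(x_t)\|^2+\frac\eta2\|\nabla F(w_t)-\nabla F(x_t)\|^2\\
&\le(1-\mu\eta)\Delta(x_t)+\frac{L^2\eta^3}2\|S_t\|^2 .
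\end{align*}
Let $r=1-\mu\eta/2$ and $q_t=P(T=t)$. Using $1-\mu\eta\le r^2$, we have, for $s\ge1$,
\[
\sum_tq_t(1-\mu\eta)^t\le\frac{\sum_tr^t}{\sum_tr^{-t}}=r^{\bar T+1},\qquad
\sum_{t>s}q_t(1-\mu\eta)^{t-1-s}\le\frac{q_s}{r-(1-\mu\eta)}=\frac{2q_s}{\mu\eta}.
\]
Unrolling the recursion, with $S_0=0$, yields
\[
E\Delta(x_T)\le r^{\bar T}E\Delta(w_0)+\frac{L^2\eta^2}\mu E\|S_T\|^2 .
\]
Finally, smoothness and $\|\nabla F\|^2\le2L\Delta$ give $\Delta(w_T)\le2\Delta(x_T)+L\eta^2\|S_T\|^2$. The theorem follows since $L\le L^2/\mu$.

\subsection*{B. Proof of Theorem~\ref{thm:IR}}

IR follows from Lemma~\ref{lm:payoff}. In the two-sample case, that lemma bounds the truthful payoff by $E[c(n+n_0)]$. Adding the expected cost $c_l+c\bar n_i$ proves (a).

For (b), let $i$ be the deviating client. Her payoff is nonnegative, so $\Phi E\|R_K\|^2\le E[\ell^*]=O(\bar T)$. Since $P(J=0)=1/2$, we have $E\|R_T\|^2\le2E\|R_K\|^2$. Hence $E\|S_T^i\|^2\le2E\|R_T\|^2+2\rho^2G^2=O(\bar T)$. Each truthful client $j$ has $E\|S_T^j\|^2\le\bar T\sigma_j^2/D_j'$. Also, $(1-\mu\eta/2)^{\bar T}\le1/\bar T$ and $E\Delta(w_0)\le G^2/(2\mu)$. Substituting these bounds in Theorem~\ref{thm:loss} proves (b).

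\subsection*{C. Proof of Theorem~\ref{thm:other}}

The truthful payoff is nonnegative in all three parts by Lemma~\ref{lm:payoff}, whose proof needs only Assumption 3 when $\rho=0$. It remains to bound the payoff of a deviation.

\emph{Parts (a) and (c).} Take $\theta\sim\Nd(g^2)$ and $b\sim\Nd(\beta')$ in \eqref{eq:gauss}, and put $m_0=\sigma^2/g^2$. Neither \eqref{eq:est} nor the proof of Lemma~\ref{lm:report} uses $\nabla f_0(w_0)=0$. That lemma therefore holds with $(m_0,\beta')$ in place of $(n_0,\beta)$, and Lemma~\ref{lm:effort} gives
\begin{equation}\label{eq:general}
E[u_i]\le c(m_0-n_0)+E\max\Big\{0,\ c_l-\frac{c(n+n_0-m_0)^2}{\sigma^2/\beta'+m_0}\Big\}.
\end{equation}
The maximum vanishes for large $T_0$, which proves (c).

For (a), we have $n_0=\rho D=0$. Use the basic prior with both variances equal to $g^2$, and let $g\to\infty$. Every instance in its support satisfies Assumptions 1--3, and the right side of \eqref{eq:general} tends to zero because $n\ge1$. So every strategy has worst-case payoff at most zero.

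\emph{Part (b).} Fix $\alpha\in(0,1)$ and $\tilde D>n_0$. In the basic prior, multiply the variances of $\theta,b,z_j$ by $\alpha$. Give client $i$ the dataset \eqref{eq:gauss} for $j\le\tilde D$, with $z_j$ replaced by $z_j-\bar z$, where $\bar z$ is the mean of $z_1,\dots,z_{\tilde D}$. Then $\nabla F_i=\nabla f_0+\theta$ still holds.

Add the indices of her random draws to $\omega$. The mean noise of $m$ distinct samples has law $\Nd(\alpha\sigma^2(1/m-1/\tilde D))$. The deviations of these samples from their mean are independent of that mean and of $(\theta,b)$. So the proof of Lemma~\ref{lm:report} gives the lower bound $\alpha\sigma^2Q(m,\kappa_e-1/\tilde D,n_0)$. It gives the same bound for the projection $\tilde\theta$ of $\hat\theta$ onto the ball of radius $G$. Define
\[
\tilde\ell=c_le+\min\{cm,\ell^*\}+cA^2\|\tilde\theta-\theta\|^2/\sigma^2 .
\]
If $cm>\ell^*$, then $\tilde\ell\ge\ell^*$. Otherwise we use Lemma~\ref{lm:effort}, condition \eqref{eq:threshold} and the continuity of $\kappa/(1+\kappa n_0)$. Together these give $E[\tilde\ell]\ge\alpha E[\ell^*-\delta n^2]$, where $\delta\to0$ as $\tilde D\to\infty$, uniformly in $d$ and in the strategy.

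Let $\mathcal E$ be the event that $\|\theta\|\le G$, $\|b\|^2\le\beta$ and $\frac1{\tilde D}\sum_j\|z_j\|^2\le\sigma^2$. On $\mathcal E$, the instance is admissible and $\tilde\ell\le\ell$. By Chebyshev's inequality, $P(\mathcal E)\to1$ as $d\to\infty$, uniformly in $\tilde D$. Moreover,
\[
\tilde\ell\le c_l+\ell^*+2cA^2(G^2+\|\theta\|^2)/\sigma^2,
\]
and the second moment of the right side is bounded uniformly in $d$. By the Cauchy--Schwarz inequality, $E[\tilde\ell\,\mathbf 1_{\mathcal E^c}]\to0$. Choosing $\alpha$ close to one and then $d,\tilde D$ large, every strategy has
\[
E[\ell\mid\mathcal E]\ge E[\tilde\ell\,\mathbf 1_{\mathcal E}]\ge E[\ell^*]-\varepsilon .
\]
By Lemma~\ref{lm:payoff}, its worst-case payoff over the instances in $\mathcal E$ is at most $\varepsilon$.

\subsection*{D. Proof of Theorem~\ref{thm:opt}}

\emph{Part (a).} Let $U$ be the truthful worst-case payoff, which is finite. Consider two ways of imitating a truthful client.

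In the first, the client labels her data and replaces each requested sample gradient by the average of two fresh ones. Her messages are those of a truthful client on an instance with the same $F_i$ and with variance $V_i/2$. Her expected cost exceeds that client's by $c\bar n$.

In the second, put $q=1/(2\bar n)$. For each requested sample, she draws a fresh sample and an independent bit $\chi$ with $P(\chi=1)=q$, and uses the gradient of
\[
f(w;\tilde\xi)+\frac\chi q\big(f(w;\xi)-f(w;\tilde\xi)\big)=f(w;\xi)+\Big(\frac\chi q-1\Big)\big(f(w;\xi)-f(w;\tilde\xi)\big).
\]
She labels her data only when $\chi=1$ first occurs. The factor $\chi/q-1$ is independent of the sample, and has mean zero and variance at most $1/q$. So her messages are those of a truthful client on an instance with the same $F_i$ and with variance at most $V_i+B_i/q$. Each requested sample costs her $1+\chi$ evaluations. By Wald's identity, the expected number of bits equal to one is $q\bar n=1/2$. She therefore labels with probability at most $1/2$, and saves at least $(c_l-c)/2$ in expectation relative to that client.

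In both imitated instances, let each no-effort sample equal the correct one, and keep the other clients' data and the testing distribution. Let her use the second way with probability $\alpha$ and the first otherwise, where $(1-\alpha)/\alpha=4\bar n\beta/\sigma^2$. For any $\pi\in\cP$, the resulting prior over imitated instances is admissible, since its mean variance is at most
\[
(1-\alpha)\sigma^2/2+\alpha(\sigma^2+2\bar n\beta)=\sigma^2 .
\]
She receives the truthful expected reward of that prior. Her payoff under every $\pi\in\cP$ is thus at least $U+\alpha(c_l-c)/2-(1-\alpha)c\bar n$. Truthfulness forces $c_l-c\le8c\beta\bar n^2/\sigma^2$.

\emph{Part (b).} Let $\pi_s$ be the basic prior with $z_j\sim\Nd(s\sigma^2)$, and let $U_s$ be the truthful payoff under it. Fix $s>1$. Under $\pi_1$, the partial sums of $\theta+z_j$ are the values at integer times of a Brownian motion $W$ with drift $\theta$. The client can fill in $W$ with Brownian bridges, whose law does not depend on $\theta$. Given $\theta$, the vectors $s(W_{j/s}-W_{(j-1)/s})$ are independent with law $\theta+\Nd(s\sigma^2)$. So she can imitate $\nu$ evaluations under $\pi_s$ with $\lceil\nu/s\rceil$ real ones. The hypothesis gives
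\[
U_s+c(\bar n-\bar n/s-1)\le0 .
\]
The prior $\frac1s\pi_s+(1-\frac1s)\pi_0$ is admissible, so IR gives $U_s+(s-1)U_0\ge0$. Hence $U_0\ge c\big(\bar n/s-1/(s-1)\big)$. With $s=\sqrt{\bar n}/(\sqrt{\bar n}-1)$, this is $c(\sqrt{\bar n}-1)^2$. Adding the cost $c_l+c\bar n$ proves the claim for the admissible prior $\pi_0$.

\emph{Part (c).} Under the basic prior, let the client make no effort and act as if all her samples had loss $f_0$. All that the clients do is then independent of $\theta$, except through the testing sample. That sample has loss $f_0(w)+\langle p_i\theta+z_0,w\rangle$, whose mean is $f_0$ once $\theta$ is averaged out. The server therefore sees exactly a truthful run on the instance in which every client sample has loss $f_0$ and the testing sample has this averaged law. With no bound on $V_0$, that instance is admissible. By IR, she receives at least $c_l>0$ in expectation at no cost, which contradicts the hypothesis of (b).

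\end{document}
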